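\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\EXP}[1]{\mathsf{E}\!\left[#1\right]}
\def\sF{\mathcal{F}}
\def\Real{\mathbb{R}}

\title{\bf Coordinatewise adaptive steplengths make stochastic approximation order-optimal for strongly monotone Nash games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study projected stochastic approximation (SA) for a Nash game with closed convex strategy sets and an $\eta$-strongly monotone, $L$-Lipschitz mapping. With a common steplength, the complexity of this scheme is quadratic in $\kappa=L/\eta$, and the usual remedy is to add an extrapolation step. We show that adapting the steplengths is enough. For any $\beta\in(0,1]$, we give a distributed rule that assigns a positive steplength to each coordinate, using only that coordinate's past values and the problem parameters. All steplengths in an iteration lie within a factor $1+\beta$ of each other, and the projection is taken in the corresponding diagonal metric. With noise variance $\nu^2$ and initial distance at most $D$, the mean-squared error falls below $\varepsilon$ after $O\big(\frac{\kappa}{\beta}\ln\frac{D^2}{\varepsilon}+\frac{\nu^2}{\eta^2\varepsilon}\big)$ samples. For fixed $\beta$, this is the optimal order for first-order methods. We also show that $\min\{\kappa/\beta,\kappa^2\}$ is the best possible factor for any rule with this spread, even a centralized one that knows the game, when steplengths are at most $2/L$ or when $\beta$ is polynomially small in $\kappa$. In merely monotone Lipschitz games that have an equilibrium, the same rule converges almost surely to an equilibrium under small nonincreasing Robbins--Monro base steplengths.
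\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns $N$-person stochastic Nash games in which player $i$, given the decisions $x_{-i}$ of its rivals, faces the convex problem
\begin{equation}\label{eq:game}
\min_{x_i\in X_i}\ \EXP{f_i(x_i,x_{-i},\xi_i)}.
\end{equation}
Here $X_i\subseteq\Real^{n_i}$ is closed and convex and $\xi_i$ is a random vector. The simplest way for the players to seek an equilibrium is stochastic approximation (SA) \cite{RM}, in which each of them repeatedly takes a projected step along its own sampled negative gradient. Jiang and Xu \cite{JX} analyzed this scheme for variational inequalities. Its only design variables are the steplengths, and we ask how much they can accomplish.

Yousefian, Nedi\'c and Shanbhag \cite{YNS,YNS2} developed adaptive, player-specific steplength rules for games whose mapping is $\eta$-strongly monotone and $L$-Lipschitz. In their scheme the steplengths of an iteration may differ by a factor $1+\beta$, where $\beta<\eta/L$. We call $\beta$ the \emph{spread}. Their error bound deteriorates as the spread grows, and it needs at least of order $\kappa^2$ iterations to halve, where $\kappa=L/\eta$. Better guarantees have mostly come from changing the iteration. Kotsalis et al.\ \cite{KLL} obtained the optimal, linear dependence on $\kappa$ by operator extrapolation. For merely monotone problems, Juditsky et al.\ \cite{JNT} used extragradient steps with averaging, Koshal et al.\ \cite{KNS} used regularization, and Hsieh et al.\ \cite{HIMM} used extragradient steps of two different lengths.

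Some work keeps the iteration and varies only the steplengths. For unconstrained two-player zero-sum problems with exact gradients, Lee et al.\ \cite{LCY} showed that alternating the players reduces $\kappa^2$ to $\kappa^{3/2}$. In the same setting, Shugart and Altschuler \cite{SA} reached $\kappa$ with schedules that are periodically negative, and showed that prescribed nonnegative schedules fail on bilinear games. Bowling and Veloso \cite{BV} proposed choosing a positive steplength by feedback, under the name ``win or learn fast'', and proved convergence in two-player, two-action games. Bowling \cite{B} implemented this principle by comparing each player with a slower baseline.

We show that a small spread, governed by feedback, can replace extrapolation in general $N$-player games with constraints and noise. Our rule gives each coordinate its own positive steplength, fixed before the current sample is drawn. When the players have scalar decisions, the iteration is exactly that of \cite{YNS}. For vector decisions, the projection is taken in the diagonal metric defined by the steplengths. For Lipschitz mappings and unbiased noise of variance at most $\nu^2$, the results are as follows.
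\begin{enumerate}
\item[(i)] \emph{Optimal order.} In a strongly monotone game, the rule with spread $\beta\in(0,1]$ attains mean-squared error $\varepsilon$ in $O\big(\frac{\kappa}{\beta}\ln\frac{D^2}{\varepsilon}+\frac{\nu^2}{\eta^2\varepsilon}\big)$ iterations, where $D$ bounds the initial distance (Proposition~\ref{prop:rate}). As in \cite{YNS}, the players know $\eta$, $L$, $\nu$ and $D$. The constants are large, but they do not depend on $N$ or on the dimension.
\item[(ii)] \emph{The value of spread.} No rule with spread $\beta$ improves on the factor $\min\{\kappa/\beta,\kappa^2\}$ if its steplengths are at most $2/L$. The same holds for arbitrary steplengths if $\beta\le\kappa^{-a}$ for a fixed $a>0$ and $\kappa$ is large (Corollary~\ref{cor:trade}). Spread therefore begins to help at the scale $\eta/L$, where the coordination condition of \cite{YNS} ends.
\item[(iii)] \emph{Merely monotone games.} If an equilibrium exists, then for any $\beta\in(0,1]$ and small nonincreasing Robbins--Monro base steplengths, the iterates converge almost surely to an equilibrium (Proposition~\ref{prop:as}).
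\item[(iv)] \emph{What the rule needs.} With spread at most one, both (i) and (iii) are impossible for prescribed schedules, and for rules that use a single steplength for a player's whole decision vector (Proposition~\ref{prop:need}).
\end{enumerate}

The main step is to construct a feedback law with a piecewise quadratic Lyapunov function, under which each coordinate dissipates energy whatever gradients it receives. The baseline in the rule is inspired by \cite{B}. The Lyapunov argument follows the passivity viewpoint on learning in games \cite{GP}, and it uses a variant of the regularized gap function of Fukushima \cite{F}.

Section~\ref{sec:form} formulates the problem. Section~\ref{sec:scheme} introduces the feedback rule, derives the basic error relation and proves almost-sure convergence. Section~\ref{sec:adaptive} selects the base steplengths and proves the complexity bound. Section~\ref{sec:lower} contains the lower bounds.

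\medskip\noindent\textbf{Notation:} Vectors are columns, $\|\cdot\|$ is the Euclidean norm, and $x(j)$ is the $j$th coordinate of $x$. We write $\EXP{\cdot}$ for expectation and \emph{a.s.}\ for ``almost surely''.

\section{Problem formulation}\label{sec:form}

Let $X=\prod_iX_i\subseteq\Real^n$, and let $F(x)$ be the vector whose $i$th block is $\nabla_{x_i}\EXP{f_i(x,\xi_i)}$. The equilibria of \eqref{eq:game} are the solutions of the variational inequality VI$(X,F)$, that is, the points of
\[
X^*=\{x^*\in X:\ F(x^*)^T(x-x^*)\ge0\ \text{ for all }x\in X\}.
\]
At iteration $k$, each player observes its own block of $g_k=F(x_k)+w_k$, where $w_k$ is the sampling error. From a fixed $x_0\in X$, the SA scheme with steplengths $\gamma_k(j)>0$ is
\begin{equation}\label{eq:sa}
x_{k+1}=\operatorname*{argmin}_{x\in X}\Big\{g_k^Tx+\sum_{j=1}^n\frac{(x(j)-x_k(j))^2}{2\gamma_k(j)}\Big\}.
\end{equation}
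This problem separates across players. If $X_i$ is a box, possibly unbounded, player $i$ simply projects $x_k(j)-\gamma_k(j)g_k(j)$ onto the $j$th interval. If a player uses one steplength for all its coordinates, its update is the usual Euclidean projection step. We say that the steplengths have \emph{spread} $\beta$ if
\begin{equation}\label{eq:spread}
\max_j\gamma_k(j)\le(1+\beta)\min_j\gamma_k(j)\qquad\text{for all }k\ge0 .
\end{equation}

\section{A distributed SA scheme with steplength feedback}\label{sec:scheme}

We begin with the requirements on the game and on the errors.

\begin{assumption}\label{as:game}
(a) The sets $X_i$ are closed and convex, and $X^*\ne\emptyset$.
(b) There are $L>0$ and $\eta\in[0,L/4]$ such that, for all $x,y\in X$,
\[
\|F(x)-F(y)\|\le L\|x-y\|,\qquad (F(x)-F(y))^T(x-y)\ge\eta\|x-y\|^2 .
\]
\end{assumption}

The restriction $\eta\le L/4$ can always be met by enlarging $L$. When $\eta>0$, the equilibrium $x^*$ is unique, and we put $\kappa=L/\eta$. Let $\sF_k$ be the history before $w_k$ is drawn.

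\begin{assumption}\label{as:noise}
For some $\nu\ge0$, we have $\EXP{w_k\mid\sF_k}=0$ and $\EXP{\|w_k\|^2\mid\sF_k}\le\nu^2$ a.s.\ for all $k$.
\end{assumption}

The rule modulates a common base sequence $\{\delta_k\}$.

\begin{assumption}\label{as:step}
We have $\beta\in(0,1]$. The sequence $\{\delta_k\}$ is deterministic and nonincreasing, and $0<\delta_k\le\bar\delta\triangleq10^{-5}\beta/L$.
\end{assumption}

Put $\alpha=\beta/300$. For scalars $m$ and $d$, define
\begin{equation}\label{eq:theta}
\theta(m,d)=\begin{cases}1,&\text{if }(d+4m)(d-2m)\ge0,\\[2pt] \dfrac92-\dfrac dm,&\text{otherwise.}\end{cases}
\end{equation}
In the second case $m\neq0$ and $-4<d/m<2$. Hence $1\le\theta\le17/2$ in both cases. Each coordinate stores two numbers $m_k(j)$ and $y_k(j)$, with $m_0=0$ and $y_0=x_0$. Writing
\[
d_k=x_k-y_k,\qquad \Delta_k=x_{k+1}-x_k,\qquad \theta_k(j)=\theta\big(m_k(j),d_k(j)\big),
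\]
the rule is
\begin{equation}\label{eq:rule}
\begin{aligned}
\gamma_k(j)&=\frac{\delta_k}{1-9\alpha\theta_k(j)},\\
m_{k+1}(j)&=\big(1-\tfrac12\eta\delta_k\big)\big(m_k(j)+\theta_k(j)\Delta_k(j)\big),\\
y_{k+1}&=y_k+L\delta_k(x_{k+1}-y_k).
\end{aligned}
\end{equation}
Since $9\alpha\theta\le\beta/2\le\beta/(1+\beta)$, we have $\delta_k\le\gamma_k(j)\le(1+\beta)\delta_k$, so \eqref{eq:spread} holds. The steplengths are $\sF_k$-measurable, and $y_k\in X$ by convexity.

\medskip\noindent\textbf{Remark:} The vector $y_k$ is a moving average, so $d_k$ records the recent direction of travel. If $\eta=0$ and there are no constraints, then $z_k=x_k-9\alpha m_k$ satisfies $z_{k+1}=z_k-\delta_kg_k$. Thus $m_k$ measures the lead of $x_k$ over a baseline that uses the base steplength. In the second case of \eqref{eq:theta}, a coordinate slows down when it is ahead of the baseline in its direction of travel, and it speeds up when it is behind.

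\medskip
We use the following form of the Robbins--Siegmund lemma \cite{RS}.

\begin{lemma}\label{lem:rs}
Let $v_k,a_k,b_k$ be nonnegative $\sF_k$-measurable random variables with $\EXP{v_{k+1}\mid\sF_k}\le v_k-a_k+b_k$ and $\sum_kb_k<\infty$ a.s. Then, a.s., $v_k$ has a finite limit and $\sum_ka_k<\infty$.
\end{lemma}

The feedback law \eqref{eq:theta} is matched to the function
\[
\psi=\min\{Q_1,Q_2\},\qquad Q_1(m,d)=5m^2-md+\tfrac12d^2,\qquad Q_2(m,d)=m^2+d^2 .
\]

\begin{lemma}\label{lem:psi}
For all real $m$, $d$ and $t$, the following hold:
\begin{enumerate}
\item[(a)] $\psi(m,d)\ge m^2+d^2/3$.
\item[(b)] $\psi\big(m+\theta(m,d)t,\ d+t\big)\le\psi(m,d)+9mt+75t^2$.
\item[(c)] $\psi(pm,qd)\le p^2\psi(m,d)-\frac12q(p-q)d^2$ whenever $0\le q\le p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from $4m^2-md+d^2/6\ge0$. Next, $Q_2-Q_1=\frac12(d+4m)(d-2m)$. Hence $\psi(m,d)$ equals $Q_1(m,d)$ in the first case of \eqref{eq:theta} and $Q_2(m,d)$ in the second. Call this quadratic form $Q$. Since $\psi\le Q$ everywhere, it suffices to prove (b) and (c) with $Q$ in place of $\psi$.

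(b) We have $Q(m+\theta t,d+t)=Q(m,d)+(\theta\,\partial_mQ+\partial_dQ)t+Q(\theta,1)t^2$. The coefficient of $t$ is $(10m-d)+(d-m)=9m$ in the first case and $2\theta m+2d=9m$ in the second. In both cases $Q(\theta,1)\le(17/2)^2+1<75$.

(c) In the second case, $p^2Q(m,d)-Q(pm,qd)=(p^2-q^2)d^2$, which is enough. In the first case, either $m=d=0$ or $-1/4\le m/d\le1/2$, so $md\le d^2/2$. Therefore
\[
p^2Q(m,d)-Q(pm,qd)=(p-q)\big(\tfrac12(p+q)d^2-pmd\big)\ge\tfrac12q(p-q)d^2.\qedhere
\]
\end{proof}

For $u,x,y\in X$ and $m,d\in\Real^n$, define
\begin{align*}
W_u(x,m,d)&=\tfrac12\|x-u\|^2-9\alpha\,m^T(x-u)+\alpha\sum_{j=1}^n\psi\big(m(j),d(j)\big),\\
G(x,y)&=P_y(x)-\min_{v\in X}P_y(v),\qquad\text{where }P_y(v)=F(y)^Tv+\tfrac L2\|v-y\|^2 .
\end{align*}
Our Lyapunov function is
\[
V_k(u)=W_u(x_k,m_k,d_k)+\delta_kG(x_k,y_k).
\]
We have $G\ge0$ and $9|m^T(x-u)|\le\frac12\|m\|^2+\frac{81}2\|x-u\|^2$. Since $81\alpha/2<1/6$, Lemma~\ref{lem:psi}a gives
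\begin{equation}\label{eq:coercive}
V_k(u)\ge\tfrac13\|x_k-u\|^2+\tfrac\alpha3\big(\|m_k\|^2+\|d_k\|^2\big).
\end{equation}
All of our upper bounds come from the next relation, which holds along every sample path.

\begin{lemma}\label{lem:main}
Consider scheme \eqref{eq:sa} with rule \eqref{eq:rule}, under Assumptions \ref{as:game} and \ref{as:step}. Let $\mu_k=\eta\delta_k/2$ and $\hat d_k=x_{k+1}-y_k$. Then, for all $u\in X$ and $k\ge0$,
\begin{equation}\label{eq:main}
\begin{aligned}
V_{k+1}(u)\le{}&(1-\mu_k)\big(V_k(u)-\delta_kg_k^T(x_k-u)\big)+\mu_k\|x_k-u\|^2\\
&+22\,\delta_k^2\|w_k\|^2-\tfrac1{20}\|\Delta_k\|^2-\tfrac18\alpha L\delta_k\|\hat d_k\|^2 .
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
We drop the index $k$ and mark the index $k+1$ by a superscript $+$. Let $\rho=L\delta$, so that $\rho\le0.003\,\alpha\le10^{-5}$ and $\mu\le\rho/8$. With $\hat m(j)=m(j)+\theta(j)\Delta(j)$, we have
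\[
\hat d=d+\Delta,\qquad m^+=(1-\mu)\hat m,\qquad d^+=(1-\rho)\hat d,\qquad y^+-y=\rho\hat d .
\]
Put $\tilde g(j)=-\Delta(j)/\gamma(j)$. The optimality condition of \eqref{eq:sa} is
\begin{equation}\label{eq:opt}
(g-\tilde g)^T(x^+-v)\le0\qquad\text{for all }v\in X .
\end{equation}
Introduce the scalars
\[
a=\|\Delta\|,\qquad b=\sqrt2\,\rho\|\hat d\|,\qquad c=\delta\|w\|,\qquad r=b+\rho a+c,
\]
and note that $\delta\|\tilde g\|\le a$. The mapping $H(v)=F(v)-Lv$ is $\sqrt2L$-Lipschitz on $X$, as one sees by expanding the square and using monotonicity. For $z\in\{y,y^+\}$, we have $\|x^+-z\|\le\|\hat d\|$ and $\nabla P_z(x^+)=H(z)-H(x^+)+F(x^+)$. Hence
\begin{equation}\label{eq:hint}
\delta\|\nabla P_z(x^+)-g\|\le r\qquad\text{for }z\in\{y,y^+\}.
\end{equation}

\emph{Step 1: the move from $x$ to $x^+$.} Let $W=W_u(x,m,d)$ and $\hat W=W_u(x^+,\hat m,\hat d)$. We have
\begin{align*}
\tfrac12\|x^+-u\|^2-\tfrac12\|x-u\|^2&=\Delta^T(x^+-u)-\tfrac12a^2,\\
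\hat m^T(x^+-u)-m^T(x-u)&=(\hat m-m)^T(x^+-u)+m^T\Delta .
\end{align*}
Apply Lemma~\ref{lem:psi}b in each coordinate. The terms in $m^T\Delta$ cancel. Moreover $(1-9\alpha\theta(j))\Delta(j)=-\delta\tilde g(j)$ and $75\alpha\le1/4$. Using \eqref{eq:opt} with $v=u$, we obtain
\[
\hat W\le W-\delta\tilde g^T(x^+-u)-\tfrac14a^2\le W-\delta g^T(x^+-u)-\tfrac14a^2 .
\]
By the convexity of $P_y$ and \eqref{eq:hint},
\[
\delta\big(G(x^+,y)-G(x,y)\big)\le\delta\nabla P_y(x^+)^T\Delta\le\delta g^T\Delta+ar .
\]
Adding the last two relations gives
\begin{equation}\label{eq:move}
\hat W+\delta G(x^+,y)\le V(u)-\delta g^T(x-u)-\tfrac14a^2+ar .
\end{equation}

\emph{Step 2: the decay of $\hat m$ and $\hat d$.} Apply Lemma~\ref{lem:psi}c with $p=1-\mu$ and $q=1-\rho$. Here $p^2\psi\le p\psi$ and $\frac12q(p-q)\ge\frac25\rho$. Together with $\frac\mu2\|x^+-u\|^2\le\mu\|x-u\|^2+\mu a^2$, this yields
\begin{equation}\label{eq:decay}
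W_u(x^+,m^+,d^+)\le(1-\mu)\hat W+\mu\|x-u\|^2+\mu a^2-\tfrac25\alpha\rho\|\hat d\|^2 .
\end{equation}

\emph{Step 3: the move from $y$ to $y^+$.} For $z\in\{y,y^+\}$ and $v\in X$, expand $P_z$ around $x^+$ and use \eqref{eq:opt} and \eqref{eq:hint}:
\begin{align*}
\delta\big(P_z(x^+)-P_z(v)\big)&\le\delta\big(\nabla P_z(x^+)-g+\tilde g\big)^T(x^+-v)-\tfrac\rho2\|x^+-v\|^2\\
&\le(a+r)\|x^+-v\|-\tfrac\rho2\|x^+-v\|^2 .
\end{align*}
Taking $z=y$ shows that $\delta G(x^+,y)\le(a+r)^2/(2\rho)$, so $\mu\delta G(x^+,y)\le(a+r)^2/16$. Now take $z=y^+$, and let $v$ minimize $P_{y^+}$ over $X$. By strong convexity the left side is at least $\frac\rho2\|x^+-v\|^2$, so $\rho\|x^+-v\|\le a+r$. Since $G(x^+,y)\ge P_y(x^+)-P_y(v)$, it follows that
\[
\delta\big(G(x^+,y^+)-G(x^+,y)\big)\le\delta\big(H(y^+)-H(y)\big)^T(x^+-v)\le b(a+r).
\]
As $\delta^+\le\delta$ and $G\ge0$, we conclude that
\begin{equation}\label{eq:gapstep}
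\delta^+G(x^+,y^+)\le(1-\mu)\delta G(x^+,y)+\tfrac1{16}(a+r)^2+b(a+r).
\end{equation}

\emph{Step 4: collecting terms.} Add \eqref{eq:decay} and \eqref{eq:gapstep}, insert \eqref{eq:move}, and use $b\le r$. This gives
\[
V^+(u)\le(1-\mu)\big(V(u)-\delta g^T(x-u)\big)+\mu\|x-u\|^2-\tfrac25\alpha\rho\|\hat d\|^2+R,
\]
where $R=(\frac54\mu-\frac3{16})a^2+\frac{17}8ar+\frac{17}{16}r^2$. We have $\frac{17}8ar\le\frac18a^2+\frac{289}{32}r^2$ and $r^2\le2c^2+4b^2+4\rho^2a^2$. Therefore
\[
R\le\big(\tfrac54\mu-\tfrac1{16}\big)a^2+11r^2\le-\tfrac1{20}a^2+22c^2+88\rho^2\|\hat d\|^2 .
\]
Finally $88\rho\le0.264\,\alpha$ and $\frac25-0.264>\frac18$, which proves \eqref{eq:main}.
\end{proof}

The last term of \eqref{eq:main} is the damping created by the feedback. It is present even when $\eta=0$, and it leads to the following result.

\begin{proposition}[Almost-sure convergence in monotone games]\label{prop:as}
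Consider scheme \eqref{eq:sa} with rule \eqref{eq:rule}. Let Assumptions \ref{as:game}--\ref{as:step} hold with $\eta=0$, and suppose that $\sum_k\delta_k=\infty$ and $\sum_k\nu^2\delta_k^2<\infty$. Then $x_k$ converges a.s.\ to a point of $X^*$.
\end{proposition}

\begin{proof}
\emph{Step 1: summability.} For $u\in X^*$, monotonicity gives $F(x_k)^T(x_k-u)\ge0$. By Lemmas \ref{lem:rs} and \ref{lem:main}, a.s.\ $V_k(u)$ converges and
\begin{equation}\label{eq:sum1}
\sum_k\|\Delta_k\|^2<\infty,\qquad\sum_k\delta_k\|\hat d_k\|^2<\infty .
\end{equation}
By \eqref{eq:coercive}, the sequences $x_k$, $m_k$ and $d_k$ are bounded. With $z_k=x_k-9\alpha m_k$, we have
\[
V_k(u)-V_k(u')=z_k^T(u'-u)+\tfrac12\big(\|u\|^2-\|u'\|^2\big).
\]
Thus $V_k(u)$ is bounded for every $u\in X$. By choosing finitely many equilibria that span the affine hull of $X^*$, we also see that, a.s.,
\begin{equation}\label{eq:z}
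z_k^T(u'-u)\ \text{ converges for all }u,u'\in X^* .
\end{equation}
The series $\sum_k\delta_k^2\|w_k\|^2$ has finite mean. The martingale series $\sum_k\delta_kw_k$ and $\sum_k\delta_kw_k^Tx_k$ have summable conditional variances. Hence all three converge a.s.

Since $\|d_{k+1}\|\le\|\hat d_k\|$ and $\delta_{k+1}\le\delta_k$, we have $\sum_k\delta_k\|d_k\|^2<\infty$. Taking $v=x_k$ in \eqref{eq:opt} gives $\|\Delta_k\|\le2\delta_k\|g_k\|$. Therefore
\[
\EXP{\|d_k\|^2\|\Delta_k\|\mid\sF_k}\le2\delta_k\|d_k\|^2(\|F(x_k)\|+\nu),
\]
and the right side is summable. Lemma~\ref{lem:rs}, applied to partial sums, shows that $\sum_k\|d_k\|^2\|\Delta_k\|<\infty$ a.s. With \eqref{eq:sum1}, this gives
\begin{equation}\label{eq:sum2}
\sum_k\big(\|d_k\|+\|\Delta_k\|\big)^2\|\Delta_k\|<\infty .
\end{equation}
Fix a sample path on which all these statements hold. From
\[
\|d_{k+1}\|^3\le\|d_k\|^3+3(\|d_k\|+\|\Delta_k\|)^2\|\Delta_k\|
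\]
we see that $\|d_k\|$ converges. The limit is zero, because $\sum_k\delta_k=\infty$ and $\sum_k\delta_k\|d_k\|^2<\infty$. Hence $\hat d_k\to0$ as well.

\emph{Step 2: limit points are equilibria.} Fix $u\in X$. Summing \eqref{eq:main} and using Step 1, we find $M<\infty$ such that
\[
\sum_{t=k}^{l-1}\delta_tF(x_t)^T(x_t-u)\le M\qquad\text{for all }k<l .
\]
Given $T>0$, let $l=l(k)$ be the first index with $\sum_{t=k}^{l-1}\delta_t\ge T$. For $k\le t<l$, the recursion for $y$ gives
\[
\|x_t-x_k\|\le2\sup_{s\ge k}\|d_s\|+LT\sup_{s\ge k}\|\hat d_s\|,
\]
which tends to zero as $k\to\infty$. If a limit point $\hat x$ had $F(\hat x)^T(\hat x-u)>0$, we would obtain $T\,F(\hat x)^T(\hat x-u)\le M$ for every $T$, which is impossible. Hence every limit point of $x_k$ lies in $X^*$.

\emph{Step 3: there is only one limit point.} The sequence $p_k=(x_k,m_k)$ is bounded, and its increments tend to zero. Among its limit points, choose $\bar p=(u,\bar m)$ for which $S=\{j:\bar m(j)\ne0\}$ has the largest cardinality. Suppose that $p_k$ does not converge to $\bar p$. Take $r>0$ so small that $\|p_k-\bar p\|>r$ infinitely often and $|\bar m(j)|\ge2r$ for all $j\in S$. Then there are indices $k_s\le l_s$, tending to infinity with $s$, such that
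\[
p_{k_s}\to\bar p,\qquad \|p_k-\bar p\|\le r\ \text{ for }k_s\le k\le l_s,\qquad p_{l_s}\to p'=(u',m'),\qquad\|p'-\bar p\|=r .
\]
We have $m'(j)\ne0$ for $j\in S$. By maximality, $m'(j)=0$ for $j\notin S$.

Fix $j\in S$ and suppress it in the notation. For large $s$ and $k_s\le k\le l_s$, we have $|m_k|\ge r>|d_k|$, so $\theta_k=\frac92-d_k/m_k$. Let $I_k=m_k-\frac92x_k+d_k^2/(2m_k)$. For $k_s\le k<l_s$, a direct computation gives
\[
I_{k+1}-I_k=\frac{\Delta_k^2}{2m_k}+\frac{d_{k+1}^2-\hat d_k^2}{2m_{k+1}}-\frac{\theta_k\Delta_k\hat d_k^2}{2m_km_{k+1}} .
\]
In absolute value, this is at most a constant times $\Delta_k^2+\delta_k\hat d_k^2+|\Delta_k|\hat d_k^2$, which is summable by \eqref{eq:sum1} and \eqref{eq:sum2}. Thus $I_{l_s}-I_{k_s}\to0$, which means that
\[
m'(j)-\bar m(j)=\tfrac92\big(u'(j)-u(j)\big)\qquad\text{for }j\in S .
\]
Both $u$ and $u'$ are equilibria by Step 2, so \eqref{eq:z} yields
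\[
0=\lim_{s\to\infty}(z_{l_s}-z_{k_s})^T(u'-u)=\|u'-u\|^2-\tfrac{81}2\alpha\sum_{j\in S}\big(u'(j)-u(j)\big)^2 .
\]
Since $81\alpha/2<1$, we get $u'=u$ and then $m'=\bar m$. This contradicts $\|p'-\bar p\|=r$.
\end{proof}

On bounded sets, the averaged iterate has the same dependence on the horizon as the stochastic mirror-prox method \cite{JNT}.

\begin{corollary}[Averaged iterates]\label{cor:gap}
Let Assumptions \ref{as:game}--\ref{as:step} hold with $\eta=0$, and let $X$ have diameter at most $D>0$. Run \eqref{eq:sa} with rule \eqref{eq:rule} for $K$ iterations, using $\delta_k=\delta=\min\{\bar\delta,D/(\nu\sqrt K)\}$. Then $\bar x=\frac1K\sum_{k<K}x_k$ satisfies
\[
\EXP{\max_{u\in X}F(u)^T(\bar x-u)}\le\frac{D^2/(2\bar\delta)+D\|F(x_0)\|}{K}+\frac{24D\nu}{\sqrt K}.
\]
\end{corollary}

\begin{proof}
By monotonicity and \eqref{eq:main}, for every $u\in X$,
\[
KF(u)^T(\bar x-u)\le\frac{V_0(u)}\delta+22\delta\sum_{k<K}\|w_k\|^2-\sum_{k<K}w_k^T(x_k-x_0)+D\Big\|\sum_{k<K}w_k\Big\| .
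\]
Here $V_0(u)/\delta\le D^2/(2\delta)+D\|F(x_0)\|$. The last three terms do not depend on $u$, and their means are at most $22K\delta\nu^2$, $0$ and $D\nu\sqrt K$. Substituting the value of $\delta$ gives the bound.
\end{proof}

\section{An order-optimal adaptive steplength SA scheme}\label{sec:adaptive}

Now let $\eta>0$. We follow the approach of \cite{YNS} and choose the base steplength from a recursively defined error bound. Given $D>0$ with $\|x_0-x^*\|\le D$, set
\begin{equation}\label{eq:base}
e_0=D^2,\qquad\delta_k=\min\Big\{\bar\delta,\ \frac{\eta\,e_k}{88\nu^2}\Big\},\qquad e_{k+1}=\Big(1-\frac{\eta\delta_k}4\Big)e_k ,
\end{equation}
with $\delta_k=\bar\delta$ if $\nu=0$. This sequence satisfies Assumption~\ref{as:step}. Once the cap $\bar\delta$ is inactive, $\delta_{k+1}=\delta_k(1-\frac\eta4\delta_k)$, which is a recursion of the type used in \cite{YNS}. The gain comes from the size of the cap. The feedback permits steplengths of order $\beta/L$, whereas those of \cite{YNS} are at most $\eta/L^2$.

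\begin{proposition}[Complexity of the adaptive scheme]\label{prop:rate}
Let Assumptions \ref{as:game} and \ref{as:noise} hold with $\eta>0$, and let $\beta\in(0,1]$. Consider scheme \eqref{eq:sa} with the steplengths given by \eqref{eq:rule} and \eqref{eq:base}. Then the following hold:
\begin{enumerate}
\item[(a)] For all $k\ge1$,
\[
\EXP{\|x_k-x^*\|^2}\le3e_k\le3D^2\exp\Big(-\frac{\beta k}{8\cdot10^5\,\kappa}\Big)+\frac{2112\,\nu^2}{\eta^2k}.
\]
\item[(b)] The sequence $x_k$ converges a.s.\ to $x^*$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Write $V_k=V_k(x^*)$ and $U_k=V_k-\delta_kF(x^*)^T(x_k-x^*)$, so that $U_k\le V_k$. Strong monotonicity gives
\[
F(x_k)^T(x_k-x^*)\ge F(x^*)^T(x_k-x^*)+\eta\|x_k-x^*\|^2 .
\]
Since $(1-\mu_k)\eta\delta_k\ge\mu_k$, Lemma~\ref{lem:main} implies
\begin{equation}\label{eq:rec}
\EXP{V_{k+1}\mid\sF_k}\le\Big(1-\frac{\eta\delta_k}2\Big)U_k+22\,\delta_k^2\nu^2 .
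\end{equation}
To bound $U_0$, note that for $v\in X$,
\[
F(x_0)^T(x_0-v)-F(x^*)^T(x_0-x^*)\le\big(F(x_0)-F(x^*)\big)^T(x_0-v)\le LD\|x_0-v\| .
\]
Hence $G(x_0,x_0)-F(x^*)^T(x_0-x^*)\le LD^2/2$, and $U_0\le\frac12(1+L\delta_0)D^2\le e_0$. By \eqref{eq:base},
\begin{equation}\label{eq:noise}
22\,\delta_k^2\nu^2\le\tfrac14\eta\delta_ke_k=e_k-e_{k+1}.
\end{equation}
Thus $\EXP{U_k}\le e_k$ implies $\EXP{U_{k+1}}\le\EXP{V_{k+1}}\le e_{k+1}$. Induction and \eqref{eq:coercive} give the first inequality.

If at least half of the indices $t<k$ have $\delta_t=\bar\delta$, then $e_k\le D^2\exp(-\eta\bar\delta k/8)$. Otherwise, at least half of them have $\delta_t=\eta e_t/(88\nu^2)$, and for each of these
\[
\frac1{e_{t+1}}\ge\frac{1+\eta\delta_t/4}{e_t}=\frac1{e_t}+\frac{\eta^2}{352\nu^2}.
\]
Since $e_t$ is decreasing, we then have $e_k\le704\nu^2/(\eta^2k)$. This proves the second inequality.

(b) By \eqref{eq:rec}, \eqref{eq:noise} and Lemma~\ref{lem:rs}, $V_k$ converges a.s. Its mean tends to zero, so the limit is zero by Fatou's lemma. The claim follows from \eqref{eq:coercive}.
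\end{proof}

For fixed $\beta$, the bound has the same order as that of the optimal operator extrapolation method \cite{KLL}. The term $\nu^2/(\eta^2k)$ is needed already for $F(x)=\eta(x-x^*)$ with Gaussian errors, where the task is to estimate a mean. Without noise, deterministic first-order methods need $\Omega(\kappa\ln(1/\varepsilon))$ iterations on strongly convex--strongly concave problems of sufficiently large dimension \cite{ZHZ}.

\section{Lower bounds for steplength rules}\label{sec:lower}

We now show that the dependence on $\beta$ is unavoidable. Throughout this section $\nu=0$, and the hard games are unconstrained with $x^*=0$. The main lower bound holds for \emph{every} steplength sequence with the given spread. It therefore covers randomized and centralized rules, and rules that know the game.

Let $\mathcal G(\omega)$ be the game of two scalar players with costs $\frac\eta2v_1^2+\omega v_1v_2$ and $\frac\eta2v_2^2-\omega v_1v_2$. Its mapping is $v\mapsto Av$, where
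\[
A=\begin{pmatrix}\eta&\omega\\-\omega&\eta\end{pmatrix}.
\]
This mapping is $\eta$-strongly monotone and has Lipschitz constant $\lambda=\sqrt{\eta^2+\omega^2}$.

\begin{lemma}\label{lem:block}
Let $0<\eta\le\omega$, $\beta\in[0,1]$ and $h>0$. Suppose that $|\gamma_i-h|\le\frac\beta{2+\beta}h$ for $i=1,2$. Let $v\ne0$ and $v^+=v-\operatorname{diag}(\gamma_1,\gamma_2)Av$. Then, with $t=\min\{1,h\omega\}$,
\[
\ln\frac{\|v^+\|^2}{\|v\|^2}\ge\phi(h,\omega)\triangleq\frac{t^2}2-4\Big(\beta+\frac\eta\omega\Big)t .
\]
\end{lemma}

\begin{proof}
We have $\|v-hAv\|=q\|v\|$, where
\[
q^2=(1-h\eta)^2+h^2\omega^2=(1+h^2\lambda^2)(1-p),\qquad p=\frac{2h\eta}{1+h^2\lambda^2}.
\]
Since $p\le\min\{2h\eta,\eta/\lambda\}$, we have $p\le1/\sqrt2$ and $p\le2\eta t/\omega$. By the triangle inequality, $\|v^+\|\ge q(1-r)\|v\|$ with $r=\frac\beta{2+\beta}\,h\lambda/q$. Now $\lambda\le\sqrt2\,\omega$ and $q\ge\max\{h\omega,1/\sqrt2\}$, so $h\lambda/q\le\min\{\sqrt2,2h\omega\}$. Hence $r\le\sqrt2/3$ and $r\le\beta t$. Using $\ln(1-s)\ge-2s$ on $[0,3/4]$, we find that the logarithm in question is at least $\ln(1+t^2)-2p-4r$. Since $\ln(1+t^2)\ge t^2/2$, the claim follows.
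\end{proof}

We combine several such games and average their logarithmic contraction factors. This device is familiar for common steplengths on quadratic problems (cf.\ \cite{AP}).

\begin{proposition}[Lower bound for a given spread]\label{prop:lower}
Let $0<\eta\le L/4$, $\beta\in[0,1]$ and $\bar\beta=\max\{\beta,1/\kappa\}$. In each of the following cases, there are a game with scalar decisions satisfying Assumption~\ref{as:game} and a point $x_0$ with $\|x_0\|=1$, such that the stated bound holds for all $k$.
\begin{enumerate}
\item[(a)] For all steplengths with spread $\beta$ that are at most $2/L$,
\[
\|x_k\|^2\ge\exp(-392\,\bar\beta k/\kappa).
\]
\item[(b)] Let $\tau\in(0,1/2]$ satisfy $\bar\beta\le\tau\kappa^{-\tau}/100$. For all steplengths with spread $\beta$, however large,
\[
\|x_k\|^2\ge\exp\big(-1600\,\bar\beta k/(\tau\kappa)\big).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
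Take the product of games $\mathcal G(\omega_j)$ with $\eta\le\omega_j\le L/2$, which satisfies Assumption~\ref{as:game}. Let the $j$th pair of players start with squared norm $\pi_j$, where $\sum_j\pi_j=1$, and omit pairs with $\pi_j=0$. Let $h_l$ be the midpoint of the smallest and largest steplengths at iteration $l$. By \eqref{eq:spread}, Lemma~\ref{lem:block} applies to every pair with $h=h_l$. Jensen's inequality then gives
\[
\ln\|x_k\|^2\ge\sum_{l<k}\Phi(h_l),\qquad\text{where }\Phi(h)=\sum_j\pi_j\,\phi(h,\omega_j).
\]
It remains to choose $\omega_j$ and $\pi_j$ and to bound $\Phi$ from below.

(a) Take $\omega_1=L/2$ with $\pi_1=1/(\bar\beta\kappa)$, and $\omega_2=\eta$ with $\pi_2=1-\pi_1$. For $h\le2/L$, let $t=hL/2$. Then
\[
\phi(h,\omega_1)\ge t^2/2-12\bar\beta t,\qquad\phi(h,\omega_2)\ge-8h\eta=-16\pi_1\bar\beta t .
\]
Hence $\Phi(h)\ge\pi_1(t^2/2-28\bar\beta t)\ge-392\,\bar\beta/\kappa$.

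(b) Put $\sigma=1-\tau$ and $B=\bar\beta/\tau$, so that $2\le\kappa B\le\kappa^\sigma/100$ and $B\le1/100$. Let $J$ be the largest integer with $2^{\sigma J}\le\kappa B$. Then $J\ge1$ and $2^J\le\kappa/100$. For $j=1,\dots,J$, take
\[
\omega_j=2^{-j}L,\qquad\pi_j=2^{\sigma j}/Z,\qquad\text{where }Z=\sum_{j=1}^J2^{\sigma j}.
\]
Since $\frac12\le\sigma<1$, we have $\kappa B/2\le Z\le3.5\cdot2^{\sigma J}\le3.5\,\kappa B$. Let $s=\min\{hL,2^J\}$ and $t_j=\min\{1,h\omega_j\}=\min\{1,2^{-j}s\}$. Then $\eta t_j/\omega_j\le s/\kappa$, and so
\[
Z\Phi(h)\ge\frac12\sum_j2^{\sigma j}t_j^2-4\bar\beta\sum_j2^{\sigma j}t_j-\frac{4sZ}\kappa .
\]
We will use $\sum_{j\ge1}2^{-\tau j}=1/(2^\tau-1)\le1.5/\tau$.

Suppose first that $s\le2$. Keeping only $j=1$ in the first sum, we get
\[
Z\Phi(h)\ge s^2/8-6Bs-14Bs\ge-800B^2 .
\]
Hence $\Phi(h)\ge-1600B/\kappa$.

Suppose next that $s>2$, and choose $i\in\{1,\dots,J\}$ with $2^i\le s<2^{i+1}$. Then $t_i=1$, and
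\[
\sum_j2^{\sigma j}t_j\le\Big(3.5+\frac3\tau\Big)2^{\sigma i}\le\frac5\tau\,2^{\sigma i},\qquad
\frac{sZ}\kappa\le7\cdot2^{\sigma i}\,\frac{2^J}\kappa\le0.07\cdot2^{\sigma i}.
\]
Therefore $Z\Phi(h)\ge2^{\sigma i}(0.5-20B-0.28)\ge0$. In both cases $\Phi(h)\ge-1600B/\kappa$, as required.
\end{proof}

\begin{corollary}[Complexity as a function of the spread]\label{cor:trade}
Let $\nu=0$, $\eta>0$, $\beta\in[0,1]$ and $\varepsilon\in(0,1/2]$. Consider the number of iterations of \eqref{eq:sa} that the best rule with spread $\beta$ needs to guarantee $\|x_k-x^*\|^2\le\varepsilon\|x_0-x^*\|^2$ in all games satisfying Assumption~\ref{as:game}. This number is
\[
\Theta\Big(\min\Big\{\frac\kappa\beta,\ \kappa^2\Big\}\ln\frac1\varepsilon\Big)
\]
in each of the following cases:
\begin{enumerate}
\item[(a)] The steplengths are required to be at most $2/L$. The implied constants are absolute.
\item[(b)] The steplengths are unrestricted, $\beta\le\kappa^{-a}$ for a fixed $a\in(0,1]$, and $\kappa\ge\kappa_0(a)$. The implied constants depend only on $a$.
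\end{enumerate}
\end{corollary}

\begin{proof}
For $\beta\ge1/\kappa$, the upper bound is Proposition~\ref{prop:rate}, whose rule does not use $D$ when $\nu=0$. For $\beta<1/\kappa$, use the common steplength $\eta/L^2$, which multiplies the squared error by at most $1-\kappa^{-2}$ in each iteration. The lower bounds are Proposition~\ref{prop:lower}a and Proposition~\ref{prop:lower}b with $\tau=a/2$.
\end{proof}

In particular, no rule that obeys the coordination condition $\beta<\eta/L$ of \cite{YNS} improves on the order $\kappa^2$.

Outside cases (a) and (b), a logarithmic gap remains. With $\tau=1/\log_2\kappa$, Proposition~\ref{prop:lower}b matches the upper bound within a factor $O(\log\kappa)$ whenever $\bar\beta\le1/(200\log_2\kappa)$. For larger $\beta$, the bound of \cite{ZHZ} does the same for deterministic rules that see only gradient values.

Finally, we show that both the feedback and the separate treatment of coordinates are needed. The proof adapts the determinant argument used for bilinear games in \cite{SA}.

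\begin{proposition}[Prescribed and playerwise steplengths]\label{prop:need}
Let $L>0$, $0\le\eta\le L/4$ and $\beta\le1$. In each of the following situations, there is a two-player game satisfying Assumption~\ref{as:game} for which
\[
\|x_k\|^2\ge\Big(1-\frac{9\eta^2}{8L^2}\Big)^k\|x_0\|^2 .
\]
\begin{enumerate}
\item[(a)] The decisions are scalar, and the steplengths have spread $\beta$ and are fixed in advance. For each $k$, the bound holds for at least one of the starting points $(1,0)$ and $(0,1)$.
\item[(b)] The decisions lie in $\Real^2$, and each player uses one steplength for both of its coordinates, chosen in any manner with spread $\beta$. The bound holds for all $k$ from a fixed $x_0\ne0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $\omega=\sqrt{L^2-\eta^2}$. Let $M_k=I-\operatorname{diag}(\gamma_1,\gamma_2)A$, where $\gamma_1$ and $\gamma_2$ are the players' steplengths at iteration $k$. Their ratio lies in $[1/2,2]$, so $\gamma_1\gamma_2\ge\frac29(\gamma_1+\gamma_2)^2$. Hence
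\[
\det M_k=1-\eta(\gamma_1+\gamma_2)+L^2\gamma_1\gamma_2\ge1-\frac{9\eta^2}{8L^2}.
\]
The squared entries of $Y_k=M_{k-1}\cdots M_0$ sum to at least $2\det Y_k$. In case (a), the columns of $Y_k$ are the iterates in $\mathcal G(\omega)$ from the two starting points. In case (b), use the costs $\frac\eta2\|v_1\|^2+\omega v_1^Tv_2$ and $\frac\eta2\|v_2\|^2-\omega v_1^Tv_2$, and start from $v_1=(1,0)$, $v_2=(0,1)$. The rows of $Y_k$ are then the two players' decisions. Both claims follow.
\end{proof}

\section{Concluding remarks}

We showed that positive, coordinatewise adaptive steplengths bring the projected SA scheme to the optimal order of complexity for strongly monotone Lipschitz Nash games. The same rule yields almost-sure convergence when the game is only monotone and has an equilibrium. In the regimes of Corollary~\ref{cor:trade}, a spread $\beta\ge1/\kappa$ shortens the noiseless running time by a factor of order $\beta\kappa$, and no rule gains more.

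We have not optimized the constants or tested the rule numerically. As stated, the cap $\bar\delta$ exceeds the classical steplength $\eta/L^2$ only when $\beta\kappa>10^5$. The rule also uses a common base sequence built from the problem parameters. It remains open to remove that requirement, and to close the logarithmic gap for long steplengths with intermediate spread.

\begin{thebibliography}{99}\small

\bibitem{RM} H. Robbins and S. Monro, ``A stochastic approximation method,'' \emph{Ann. Math. Statist.}, vol.~22, 1951.

\bibitem{JX} H. Jiang and H. Xu, ``Stochastic approximation approaches to the stochastic variational inequality problem,'' \emph{IEEE Trans. Automat. Control}, vol.~53, 2008.

\bibitem{YNS} F. Yousefian, A. Nedi\'c, and U. V. Shanbhag, ``A distributed adaptive steplength stochastic approximation method for monotone stochastic Nash games,'' arXiv:1303.4476, 2013.

\bibitem{YNS2} F. Yousefian, A. Nedi\'c, and U. V. Shanbhag, ``Distributed adaptive steplength stochastic approximation schemes for Cartesian stochastic variational inequality problems,'' arXiv:1301.1711, 2013.

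\bibitem{KLL} G. Kotsalis, G. Lan, and T. Li, ``Simple and optimal methods for stochastic variational inequalities, I: Operator extrapolation,'' \emph{SIAM J. Optim.}, vol.~32, 2022; arXiv:2011.02987.

\bibitem{JNT} A. Juditsky, A. Nemirovski, and C. Tauvel, ``Solving variational inequalities with stochastic mirror-prox algorithm,'' \emph{Stochastic Systems}, vol.~1, 2011.

\bibitem{KNS} J. Koshal, A. Nedi\'c, and U. V. Shanbhag, ``Regularized iterative stochastic approximation methods for stochastic variational inequality problems,'' \emph{IEEE Trans. Automat. Control}, vol.~58, 2013.

\bibitem{HIMM} Y.-G. Hsieh, F. Iutzeler, J. Malick, and P. Mertikopoulos, ``Explore aggressively, update conservatively: Stochastic extragradient methods with variable stepsize scaling,'' in \emph{Proc. NeurIPS}, 2020; arXiv:2003.10162.

\bibitem{LCY} J. Lee, H. Cho, and C. Yun, ``Fundamental benefit of alternating updates in minimax optimization,'' in \emph{Proc. ICML}, 2024.

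\bibitem{SA} H. Shugart and J. M. Altschuler, ``Negative stepsizes make gradient-descent-ascent converge,'' arXiv:2505.01423, 2025.

\bibitem{BV} M. Bowling and M. Veloso, ``Convergence of gradient dynamics with a variable learning rate,'' in \emph{Proc. ICML}, 2001.

\bibitem{B} M. Bowling, ``Convergence and no-regret in multiagent learning,'' in \emph{Proc. NIPS}, 2004.

\bibitem{GP} B. Gao and L. Pavel, ``On passivity, reinforcement learning, and higher order learning in multiagent finite games,'' \emph{IEEE Trans. Automat. Control}, vol.~66, 2021.

\bibitem{F} M. Fukushima, ``Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems,'' \emph{Math. Programming}, vol.~53, 1992.

\bibitem{RS} H. Robbins and D. Siegmund, ``A convergence theorem for non negative almost supermartingales and some applications,'' in \emph{Optimizing Methods in Statistics}, Academic Press, 1971.

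\bibitem{ZHZ} J. Zhang, M. Hong, and S. Zhang, ``On lower iteration complexity bounds for the convex concave saddle point problems,'' \emph{Math. Programming}, vol.~194, 2022.

\bibitem{AP} J. M. Altschuler and P. A. Parrilo, ``Acceleration by random stepsizes: Hedging, equalization, and the arcsine stepsize schedule,'' arXiv:2412.05790, 2024.

\end{thebibliography}
\end{document}
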